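# Learning the Noise: Sharp Smoothness Thresholds for Estimating the Error Distribution in Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty statements for a regression learner are usually read off its residuals, which mix the noise with the learner's own error. It is determined here when the two can be separated at the parametric rate. For an $s$-smooth regression function of $d$ features and an $\alpha$-smooth error density, root-$n$ estimation of the error distribution function is possible above, and impossible below, the threshold $s^*=d/\min\{4,\max\{1,2\alpha\}\}$. Existing multivariate theory requires $s>3d/2$. Below the threshold, minimax rates are obtained up to logarithms, except in one region with $d\ge5$, where the problem is shown to reduce to estimating finitely many cumulants. The upper bounds use a cumulant correction that applies to any learner, and a second learner that exploits irregularities of the unknown noise. The main lower bound uses a zero-free region of the mixture likelihood.

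## 1. Introduction

Many tools for quantifying uncertainty in Machine Learning treat out-of-sample residuals as a substitute for the unobserved regression errors. Examples are split-conformal intervals [1] and Out-of-Bag intervals for Random Forests [2]. The error distribution is also of interest in itself, since it fixes the shortest prediction interval that any learner can deliver. A residual, however, is the sum of the error and the learner's mistake, and in nonparametric problems the latter vanishes slowly. This raises the question of how rough the regression function may be before its estimation slows down that of the noise.

Sufficient conditions have a long history. In [3], the authors established root-$n$ convergence of the residual empirical distribution function for one covariate, and related results can be found in [4, 5]. For $d$ covariates, the authors in [6] obtained a root-$n$ expansion when $s>3d/2$ and the error density is Hölder with exponent larger than $d/(2s-d)$. In [7], the error density was estimated as accurately as from observed errors, for a differentiable regression function of one variable. One-sided errors were treated in [8]. These works do not determine how much smoothness is necessary. This is in contrast to the error *variance*, for which the threshold $d/4$ and the random-design rate $n^{-4s/(4s+d)}$ appear in [9, 10, 11].

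The present work finds the threshold for the whole distribution function, for every dimension and every smoothness of the noise. Sample splitting and a Taylor expansion show that $s\ge d/(2\min\{\alpha,1\})$ suffices. This elementary bound turns out to be sharp exactly for $1/2\le\alpha\le1$. For smoother errors, the requirement drops as far as $d/4$, so that the distribution function needs no more smoothness than the variance. For rougher errors, the requirement stops growing at $d$, even if the density is merely bounded.

Section 2 contains the model and the main theorem. Sections 3 and 4 introduce the estimators for smooth and irregular errors. Section 5 gives the lower bounds, and Section 6 concludes. The proofs are collected in the supplement at the end.

## 2. Model Framework and Minimax Rates

Let $(X_i,Y_i)$, $i=1,\dots,n$, be iid copies of $(X,Y)$ with
$$Y=m(X)+\epsilon ,$$
where $\epsilon$ is independent of $X$ and has distribution function $F$. The Hölder ball $H(s,L)$ consists of the functions whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, the highest ones being $(s-\lceil s\rceil+1)$-Hölder with constant $L$. Fix $s>0$ and $\alpha\ge0$.

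**Assumptions.**

- **(A1)** The law $\mu$ of $X$ has a density on $[0,1]^d$ with values in $[1/L,L]$.
- **(A2)** $m\in H(s,L)$.
- **(A3)** $\mathbb E\epsilon=0$, $\mathbb Ee^{|\epsilon|/L}\le2$, and $F$ has a density $f\le L$. If $\alpha>0$, then $f\in H(\alpha,L)$.

The constant $L\ge1$ is so large that the laws $N(0,v)$, $1\le v\le2$, satisfy (A3) with $L/2$. Constants in $\lesssim$ and $\asymp$ depend only on $(d,s,\alpha,L)$, and $n$ is sufficiently large. The supremum norm is denoted by $\|\cdot\|$, and
$$\ell=\log n,\qquad\beta=\alpha+1,\qquad\gamma=\min\{2,2\alpha+1\},\qquad J=\lceil\alpha\rceil .$$
The minimax risk is $\mathcal R_n=\inf_{\widehat F}\sup\mathbb E\|\widehat F-F\|$, with the supremum over (A1)–(A3).

**Theorem 1.** *Let*
$$r_n=n^{-1/2}+n^{-\beta s/(\gamma s+d)}+n^{-4s/(4s+d)} .$$
*Then $\mathcal R_n\gtrsim n^{-1/2}+\ell^{-C}r_n$ for a constant $C$. Outside the region*
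$$1<s<d/4\quad\text{and}\quad\alpha>1+4s/d,\tag{1}$$
*one also has $\mathcal R_n\lesssim\ell^{3/2}r_n$. The factor $\ell^{3/2}$ can be dropped if $\alpha\ge1/2$ or $s>d$.*

Region (1) is empty for $d\le4$, and it does not affect the root-$n$ question. Comparing exponents gives the answer to the latter.

**Corollary 1.** *Let*
$$s^*=\begin{cases}d,&0\le\alpha\le1/2,\\ d/(2\alpha),&1/2\le\alpha\le2,\\ d/4,&\alpha\ge2.\end{cases}$$
*If $s>s^*$, then $\mathcal R_n\asymp n^{-1/2}$. If $s<s^*$, then $\mathcal R_n\gtrsim n^{-1/2+c}$ for some $c>0$. At $s=s^*$, the rate is $n^{-1/2}$ for $\alpha\ge1/2$, and is within a factor $\ell^{3/2}$ of it otherwise.*

For the upper bounds, two independent samples $\mathcal D_1,\mathcal D_2$ of size $n$ are used, which only changes constants.

## 3. Smooth Errors: Correcting Hold-Out Residuals

### 3.1. A Correction for Arbitrary Learners

Let $g$ be any learner trained on $\mathcal D_1$ with $\|g\|\le L$, and put $b=m-g$. The residuals $R=Y-g(X)=\epsilon+b(X)$ on $\mathcal D_2$ have the distribution function $G(t)=\mathbb EF(t-b(X))$, with empirical version $\widehat G$. Here $\mathcal D_1$ is held fixed.

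A small perturbation with known moments can be removed by a differential operator, as in the low-order deconvolution of [12]. The moments of $b(X)$ are unknown, but they are determined by those of $R$ and the cumulants $\kappa_j$ of $\epsilon$. Define $a_0,\dots,a_J$ through
$$\sum_{j=0}^Ja_jz^j\equiv\frac1{\mathbb Ee^{-zb(X)}}\equiv\frac{\exp\big(\sum_{j=2}^J\kappa_j(-z)^j/j!\big)}{\sum_{j=0}^J\mathbb E[R^j](-z)^j/j!}\pmod{z^{J+1}}.\tag{2}$$
Obtain $\widehat a_j$ by inserting estimators $\widehat\kappa_j$ from $\mathcal D_1$ and the empirical moments of the residuals. Throughout, estimated moments and cumulants are clipped to the bounded ranges implied by the assumptions.

Let $K$ be a smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,J$. With $K_\eta=K(\cdot/\eta)/\eta$ and $\eta=n^{-1/(2\beta)}$, set
$$\widehat F=\sum_{j=0}^J\widehat a_j\,(K_\eta*\widehat G)^{(j)} .\tag{3}$$

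**Theorem 2.** *Assume (A3) and $\|m\|\le L$. With $\delta=\|m-g\|_{L_\beta(\mu)}$ and $\tau=\sum_{j=2}^J|\widehat\kappa_j-\kappa_j|$,*
$$\mathbb E\big[\|\widehat F-F\|\,\big|\,\mathcal D_1\big]\lesssim n^{-1/2}+\delta^{\beta}+\tau .$$

The learner's error thus enters with the power $\alpha+1$, and its size need not be known.

### 3.2. Estimators of the Regression Function and the Cumulants

Part (a) below is classical [13]. Part (b) extends difference-based variance estimation [10, 11, 14] to higher cumulants.

**Proposition 1.** *Assume (A1)–(A3).*

*(a) There is a learner with $\|g\|\le L$ and $\mathbb E\delta^\beta\lesssim n^{-\beta s/(2s+d)}$.*

*(b) There are cumulant estimators with $\mathbb E\tau\lesssim n^{-1/2}+n^{-2s/d}$. If $s\le1$, there are estimators with $\mathbb E\tau\lesssim n^{-1/2}+n^{-4s/(4s+d)}$.*

Since $n^{-2s/d}\lesssim r_n$ when $s\ge d/4$ or $\alpha\le1+4s/d$, this yields the upper bound of Theorem 1 for $\alpha\ge1/2$. The method also shows when the error density can be estimated at the rate available from observed errors.

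**Corollary 2.** *Let $\alpha\ge1/2$, and let $s\le1$ or $s\ge d/4$. The minimax value of $\sup_t\mathbb E|\widehat f(t)-f(t)|$ is, up to logarithmic factors in the lower bound,*
$$n^{-\alpha/(2\alpha+1)}+n^{-\alpha s/(2s+d)}+n^{-4s/(4s+d)} .$$

For $d=1$ and $\alpha=2$, for example, the rate $n^{-2/5}$ is attainable if and only if $s\ge1/3$.

**Remark 1.** Let $\tau_n^*$ be the minimax risk for $(\kappa_2,\dots,\kappa_J)$. Integrating any estimator of $F$ over $|t|\le C\ell$ estimates the moments, so $\tau_n^*\lesssim\ell^J\mathcal R_n$. Together with Theorems 1 and 2, this shows that for all $\alpha\ge1/2$, including region (1), $\mathcal R_n$ equals $n^{-1/2}+n^{-\beta s/(2s+d)}+\tau_n^*$ up to logarithms.

## 4. Irregular Errors: Sharpening the Learner

For $\alpha=0$, Theorem 2 with Proposition 1 never gives the parametric rate. Irregular densities, however, make location parameters easier to estimate [15]. The following minimum-distance learner, in the spirit of [16], uses this without knowing the position or the scale of the irregularities.

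Let the Fourier transform of $k$ be smooth, even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put $k_u=k(\cdot/u)/u$ and $\Psi(y)=\int_{-\infty}^y(k_1-k_2)$. Then $\Psi$ is a Schwartz function with spectrum in $\{1/2\le|\xi|\le2\}$. The component of $F$ at scale $u$ is
$$W_u(t)=\big((k_u-k_{2u})*F\big)(t)=\mathbb E\,\Psi\big((t-\epsilon)/u\big).$$
Since $|W_u(ut)-\Psi(t)|\lesssim1/u$, there is a constant $u_0\ge1$ such that $\|W_{u_0}\|\gtrsim1$ under (A3). Let $\mathcal U=\{2^{-j}u_0:j\ge0\}$, and let $C_0,C_1$ be large constants.

A *probe* $(Q,u,p)$ consists of a dyadic cube $Q\subseteq[0,1]^d$, a scale $u\in\mathcal U$ with $n|Q|u\ge C_0\ell$, and a polynomial $p$ of degree less than $s$ with coefficients in $n^{-3}\mathbb Z\cap[-n,n]$. Write $\operatorname{avg}_Q$ for the average over the points of $\mathcal D_1$ with $X_i\in Q$. A pair $(g,\widetilde F)$ satisfying (A2) and (A3), with components $\widetilde W_u$, is *compatible* if, for every probe,
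$$\Big|\operatorname{avg}_Q\Psi\Big(\frac{p(X_i)-Y_i}u\Big)-\operatorname{avg}_Q\widetilde W_u\big(p(X_i)-g(X_i)\big)\Big|\le C_1\sqrt{\frac{u\ell}{n|Q|}} .\tag{4}$$

Take the first compatible pair in a fixed sequence of pairs that is dense for the supremum norm, and set $g=0$ if there is none. Let $\widehat F$ be the empirical distribution function of the residuals of $g$ on $\mathcal D_2$, centered at their mean.

**Theorem 3.** *Assume (A1)–(A3) with $0\le\alpha<1/2$. Then*
$$\mathbb E\|\widehat F-F\|\lesssim\begin{cases}n^{-1/2},&s>d,\\ \ell^{3/2}n^{-1/2},&s=d,\\ (\ell/n)^{\beta s/(\gamma s+d)},&s<d.\end{cases}$$

## 5. Lower Bounds

The next result completes the proof of Theorem 1.

**Theorem 4.** *For all $d$, $s$ and $\alpha$, even if $X$ is known to be uniform,*
$$\mathcal R_n\gtrsim n^{-1/2}+\ell^{-2}n^{-4s/(4s+d)}+\ell^{-C}n^{-\beta s/(\gamma s+d)} .$$

The second term adapts the variance lower bounds of [9, 11]. The third term is the main point. A short, fast oscillation is added to or subtracted from a Gaussian density, and a random regression function conceals the sign. The two mixture likelihoods are compared directly, using the fact that the logarithm of a zero-free partition function is nearly determined by few Taylor coefficients. This device is taken from cluster expansions [17] and approximate counting [18].

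## 6. Conclusions

The smoothness needed to learn the error distribution at the parametric rate is $d/\min\{4,\max\{1,2\alpha\}\}$. Two obstacles account for it. A rough regression function can imitate additional variance, and it can blur fine features of the error density. Features that are too pronounced help to locate the regression function, which caps the threshold at $d$.

The exact logarithmic factors and the value of $\tau_n^*$ in region (1) are not determined here. The estimators use the smoothness indices, and the learner of Section 4 is not claimed to be computationally efficient. Adaptation and limit distributions are natural topics for future research.

## Supplementary Material: Proofs

### S1. Proof of Theorem 2

By the first form of (2), $a_j$ is a polynomial in the moments of $b(X)$ that is homogeneous of degree $j$ in $b$. Since $j\le J<\beta$, it follows that $|a_j|\lesssim\delta^j$. By the second form and clipping, $\mathbb E|\widehat a_j-a_j|^2\lesssim\tau^2+1/n$.

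The function $F^{(J)}$ is $(\beta-J)$-Hölder. Taylor's theorem therefore gives, uniformly in $t$,
$$G^{(j)}(t)=\sum_{i=0}^{J-j}F^{(j+i)}(t)\frac{\mathbb E(-b(X))^i}{i!}+O(\delta^{\beta-j}).$$
Multiplying by $a_j$, summing and using (2) yields $\|\sum_ja_jG^{(j)}-F\|\lesssim\delta^\beta$. Now write
$$\widehat F-F=\Big(K_\eta*\sum_ja_jG^{(j)}-F\Big)+\sum_j(\widehat a_j-a_j)K_\eta*G^{(j)}+\sum_j\widehat a_j\,K_\eta^{(j)}*(\widehat G-G).$$

The first term is $O(\delta^\beta+\eta^\beta)$, and $\eta^\beta=n^{-1/2}$. The second has expected norm $O(\tau+n^{-1/2})$, because the $G^{(j)}$ are bounded. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\|\widehat G-G\|^2\lesssim1/n$. By Cauchy–Schwarz, the expected norm of the third term is thus at most a constant times
$$\sum_j(\delta^j+\tau+n^{-1/2})\,\eta^{\beta-j}\lesssim\delta^\beta+\tau+n^{-1/2}.\qquad\square$$

### S2. Proof of Proposition 1

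**(a)** On each cube of a grid with side $h\asymp n^{-1/(2s+d)}$, fit a polynomial of degree less than $s$ by least squares, and clip the fit to $[-L,L]$. By (A1) and Bernstein's inequality, with probability $1-O(n^{-\beta})$ every cube contains $\gtrsim nh^d$ points, and its normalized Gram matrix in rescaled coordinates has smallest eigenvalue $\gtrsim1$.

The unclipped fit is then $\sum_iw_i(x)Y_i$. The weights reproduce polynomials and satisfy $\sum|w_i|\lesssim1$ and $\sum w_i^2\lesssim(nh^d)^{-1}$. The bias is $O(h^s)$. By the Marcinkiewicz–Zygmund inequality, the noise has $\beta$-th absolute moment $O((nh^d)^{-\beta/2})$.

**(b)** Condition on the design and proceed by induction on $j\in\{2,\dots,J\}$. Suppose that $M$ disjoint groups of indices of bounded size are given. Each group has coefficients $|c_i|\le2$ such that, with $S_r=\sum_ic_i^r$ and $v=\sum_ic_im(X_i)$,
$$|S_j|\ge1/2,\qquad|v|\le\bar v .$$
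The contrast $U=\sum_ic_iY_i$ has cumulants $v,\kappa_2S_2,\kappa_3S_3,\dots$. Writing $[z^j]$ for the coefficient of $z^j$, define
$$T(k_2,\dots,k_{j-1})=\frac{j!}{S_j}\,[z^j]\exp\Big(zU-\sum_{r=2}^{j-1}k_rS_r\frac{z^r}{r!}\Big).$$
Then $\mathbb ET(\kappa_2,\dots,\kappa_{j-1})=\kappa_j+v^j/S_j$, and the variance is bounded.

Let $\widehat\kappa_j$ be the clipped average of $T(\widehat\kappa_2,\dots,\widehat\kappa_{j-1})$ over the groups. Replacing the true lower cumulants by their estimates changes the average by at most $C\Lambda\sum_{r<j}|\widehat\kappa_r-\kappa_r|$, where $\Lambda$ is the average of $1+|U|^J$. The variable $\Lambda$ has bounded mean and variance $O(1/M)$, and the estimates are bounded. Hence
$$\mathbb E|\widehat\kappa_j-\kappa_j|\lesssim M^{-1/2}+\bar v^{\,j}+\sum_{r=2}^{j-1}\mathbb E|\widehat\kappa_r-\kappa_r| .\tag{5}$$

*Groups for general $s$.* Let $D_s$ be the dimension of the polynomials of degree less than $s$, and put $q=2(J+1)D_s$. Take a grid of $N\asymp n$ cubes with $N\le n/(2q)$. Split the points of each cube into groups of size $q$ and discard the remainders, so that $M\ge n/(2q)$.

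Within a group, let $\Pi$ be the orthogonal projection of $\mathbb R^q$ onto the evaluations of these polynomials. Some index $i$ has $\Pi_{ii}\le D_s/q$. For $c=e_i-\Pi e_i$, one has $c_i\ge1-D_s/q$ and $\sum_{l\ne i}c_l^2\le D_s/q$. Thus $S_j\ge1-(j+1)D_s/q\ge1/2$. As $c$ annihilates the Taylor polynomial of $m$, one can take $\bar v\lesssim n^{-s/d}$. Now (5) gives the first claim, which implies the second if $s\ge d/4$.

*Groups for $s\le1$ and $\sigma=s/d<1/4$.* Use pairs with $c=(1,-1)$ for $j=2$, and triples with $c=(2,-1,-1)$ for $j\ge3$. In a grid of $N\ge n$ cubes, take one group of size $q\in\{2,3\}$ from every cube having at least $q$ points.

Then $\bar v\lesssim N^{-\sigma}$ and $\mathbb EM\asymp n^q/N^{q-1}$. Multinomial counts are negatively associated, so $\operatorname{Var}M\le\mathbb EM$. Hence $M\ge\mathbb EM/2$ except with probability at most $4/\mathbb EM$.

Put $t_n=n^{-4\sigma/(1+4\sigma)}$, and choose $N\asymp n^{2/(1+4\sigma)}$ for pairs and $N\asymp n^{(3+4\sigma)/(2+8\sigma)}$ for triples. In both cases $\mathbb EM\asymp t_n^{-2}$ and $\bar v^{\,j}\lesssim t_n$. Averaging (5) over the design finishes the proof. $\square$

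### S3. Proof of Theorem 3

A bounded function $W$ with spectrum in $\{1/2\le|u\xi|\le2\}$ satisfies the Bernstein inequalities [19, Lemma 2.1]
$$\|W'\|\asymp\|W\|/u,\qquad\|W''\|\lesssim\|W\|/u^2,\qquad\Big|\int_IW\Big|\lesssim u\|W\|\tag{6}$$
for every interval $I$. The last one is the first applied to a primitive of $W$ with the same spectrum. Moreover, $W_u(t)=u\int\Psi(y)f(t-uy)\,dy$ and $\int\Psi=0$ give $\|W_u\|\lesssim u^\beta\lesssim u$. The same holds for $\widetilde W_u$.

**Consequences of compatibility.** There are polynomially many probes. The variable $\Psi((p(X)-Y)/u)$ is bounded. Given $X$, it has mean $W_u(p(X)-m(X))$ and second moment $O(u)$. By Bernstein's concentration inequality, the following hold for all probes with probability at least $1-1/n$:

- The cube $Q$ contains $\gtrsim n|Q|$ points.
- The true pair satisfies (4) with $C_1/2$.
- The first average in (4) is within the same tolerance of $\int W_u(p-m)\,d\mu_Q$, where $\mu_Q=\mu(\cdot\mid Q)$.

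Work on this event. By density, a compatible pair $(g,\widetilde F)$ is selected. Put $b=m-g$. Fix $u\in\mathcal U$, drop it as a subscript, and write
$$A=\max\{\|W\|,\|\widetilde W\|\},\qquad E(h)=\frac{Ah^s}u+\sqrt{\frac{u\ell}{nh^d}} .$$
For every dyadic cube $Q$ of side $h$,
$$\|W\|\le\|\widetilde W\|+CE(h),\qquad\sup_t\Big|\widetilde W(t)-\int W(t-b)\,d\mu_Q\Big|\le CE(h).\tag{7}$$

To see this, take for $p$ the constant $t$ plus the Taylor polynomial on $Q$ of $m$ for the first inequality, and of $g$ for the second. By (6), the Taylor remainder costs $O(Ah^s/u)$. Rounding the coefficients costs $O(n^{-3})$. For $|t|>n/2$, all terms are $O(1/n)$ by (A3). Both errors are within the tolerance in (4). Finally, if $nh^du<C_0\ell$, then (7) is trivial because $A\lesssim u\lesssim E(h)$.

**Lemma 1.** *Let $\rho=\max b-\min b>0$ and $r=\min\{\rho,u\}$. Then*
$$A\,(r/u)^{3/2}\lesssim B(r):=\sqrt{\ell/n}\;r^{1/2-d/(2s)} .$$

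*Proof.* Suppose that $A(r/u)^{3/2}\ge C_2B(r)$. For $0<\omega\le1/u_0$, let $h_\omega$ be the largest dyadic side not exceeding $(\omega r)^{1/s}$. If $C_2\ge\omega^{-1-d/(2s)}$, then
$$E(h_\omega)\lesssim\omega Ar/u,\qquad\min\{\|W\|,\|\widetilde W\|\}\ge(1-C\omega)A,\tag{8}$$
where the second statement follows from (7). The constants here do not depend on $\omega$. Two small constants $\omega_1,\omega_2$ are chosen below, and $C_2$ is taken large enough for both.

*Step 1: $b$ varies slowly.* The claim is that
$$|b(x)-b(x')|\lesssim r\big(|x-x'|/r^{1/s}\big)^{\min\{s,1\}} .\tag{9}$$
For $s\le1$, this is (A2). For $s>1$, let $Q$ be dyadic of side $h=h_{\omega_1}$. Let $q$ be the Taylor polynomial of $b$ on $Q$, and let $\Omega$ be its oscillation there. It suffices to show that $\Omega\lesssim r$. Indeed, equivalence of norms on polynomials then gives $|\nabla b|\lesssim r/h+h^{s-1}\lesssim r^{1-1/s}$ on $Q$.

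If $r=\rho$, the bound on $\Omega$ is immediate, so let $r=u$. By (7) and (8), there are a $t$ and a sign such that $\pm\int W(t-q)\,d\mu_Q\ge(1-C\omega_1)A$. By Markov's inequality and (A1), the set
$$\mathcal B=\{x\in Q:\pm W(t-q(x))\le A/2\}$$
has volume $O(\omega_1|Q|)$.

On the other hand, the largest first partial derivative of $q$ on $Q$ has size $\asymp\Omega/h$, and all second derivatives are $O(\Omega/h^2)$. So there are a coordinate $j$ and a subcube of side $\gtrsim h$ on which $|\partial_jq|\asymp\Omega/h$. Along each segment crossing this subcube in direction $j$, the value $t-q$ sweeps an interval $I$ of length $\gtrsim\Omega$ at comparable speed throughout.

If $\Omega/u$ exceeds a large constant, (6) shows that the mean of $\pm W$ on $I$ is at most $A/8$. Hence $\pm W\le A/2$ on at least a quarter of $I$. By Fubini's theorem, $|\mathcal B|\ge c|Q|$ with $c$ independent of $\omega_1$. This is impossible for small $\omega_1$, which proves (9).

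*Step 2: comparison of two cubes.* Let $c_0\in(0,1)$ be a small constant. By continuity, there are $x_1,x_2$ with $b(x_1)-b(x_2)=c_0r$. Apply the second part of (7) to dyadic cubes of side $h_{\omega_2}$ containing these points. With (6), (8) and (9), this gives
$$\|W(\cdot+c_0r)-W\|\lesssim\omega_2^{\min\{1,1/s\}}Ar/u .$$
A Taylor expansion at a point where $|W'|$ is nearly maximal bounds the left side from below by $c\,c_0Ar/u-Cc_0^2Ar^2/u^2$. Since $r\le u$, choosing first $c_0$ and then $\omega_2$ small gives a contradiction. $\square$

**Summation over scales.** Let $\bar b=b-\int b\,d\mu$ and $\bar G(t)=\int F(t-\bar b)\,d\mu$. If $\rho=0$, then $\bar G=F$. Otherwise, Lemma 1 at $u=u_0$ gives $\rho\lesssim(\ell/n)^{s/(2s+d)}$.

Since $\bar b$ is centered and $|\bar b|\le\rho$, (6) implies
$$\sup_t\Big|\int W_u(t-\bar b)\,d\mu-W_u(t)\Big|\lesssim\|W_u\|(r/u)^2\lesssim(r/u)^{1/2}\min\{B(r),r^\beta\}.$$
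The last step uses Lemma 1, $\|W_u\|\lesssim u^\beta$ and $\beta\le3/2$. The expansion $F=k_{2u_0}*F+\sum_{u\in\mathcal U}W_u$ converges uniformly, and its first term has a bounded second derivative. Therefore
$$\|\bar G-F\|\lesssim\rho^2+\min\{B(\rho),\rho^\beta\}+\sum_{u\in\mathcal U,\,u\le\rho}\min\{B(u),u^\beta\}.$$

For $s>d$, the right side is $O(\rho^2+B(\rho))=o(n^{-1/2})$. For $s=d$, it is $O(\ell^{3/2}n^{-1/2})$. For $s<d$, the terms decay geometrically on both sides of $u=(\ell/n)^{s/(\gamma s+d)}$. Their sum is $O((\ell/n)^{\beta s/(\gamma s+d)})$, which also bounds $\rho^2$.

Finally, the residual mean on $\mathcal D_2$ estimates $\int b\,d\mu$ with expected error $O(n^{-1/2})$, and $\bar G$ is $L$-Lipschitz. The Dvoretzky–Kiefer–Wolfowitz inequality thus gives $\mathbb E\|\widehat F-\bar G\|\lesssim n^{-1/2}$. $\square$

### S4. Proof of Theorem 4

Suppose that two error laws $F_0,F_1$, each paired with a prior on $m$, produce data laws at total variation distance at most $1/2$. Then $\mathcal R_n\ge\|F_0-F_1\|/4$ by Le Cam's argument [20, Chapter 2]. The choice $m=0$ with errors $N(0,1)$ and $N(0,1+cn^{-1/2})$ gives the first term.

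For the other terms, divide $[0,1]^d$ into cells of side $h$. Let $B_\nu(x)=B_0(x/h-\nu)$, $\nu\in\{0,\dots,1/h\}^d$, be a smooth nonnegative partition of unity, with $B_0$ supported in $[-1,1]^d$. On each cell, only the $2^d$ functions belonging to its corners are nonzero.

#### The variance term

Take $h\asymp n^{-2/(4s+d)}$ and $v=h^s/\ell$. Under the first hypothesis, $m=0$ and $\epsilon\sim N(0,1+v^2)$. Under the second, $\epsilon\sim N(0,1)$ and
$$m=v\sum_\nu\theta_\nu B_\nu\Big/\Big(\sum_\nu B_\nu^2\Big)^{1/2}$$
with iid standard normal $\theta_\nu$. This function satisfies (A2) with probability tending to one, so conditioning on (A2) changes the data law by $o(1)$.

Given the design, the responses have the laws $N(0,(1+v^2)I)$ and $N(0,I+v^2\Sigma)$. Here $\Sigma$ is a correlation matrix with $\Sigma_{ij}=0$ unless $|X_i-X_j|_\infty\le2h$. The Kullback–Leibler divergence of the second law from the first is at most $v^4\sum_{i\ne j}\Sigma_{ij}^2$. Its expectation is $O(v^4n^2h^d)=o(1)$. The two error distribution functions differ by $\gtrsim v^2$, which proves the second term.

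#### The oscillation term

The following standard lemma is of the type in [17].

**Lemma 2.** *Let complex random variables $\zeta_Q$ be indexed by the vertices of a finite graph of degree at most $D$, where $D\ge1$. Assume that disjoint vertex sets with no edge between them index independent families, and that $|\zeta_Q|\le(3D^22^{D+1})^{-1}$. Then $Z(\mathcal A)=\mathbb E\prod_{Q\in\mathcal A}(1+\zeta_Q)$ is nonzero for every vertex set $\mathcal A$, and $|Z(\mathcal A)/Z(\mathcal A\setminus\{Q\})-1|\le1/2$ for $Q\in\mathcal A$.*

*Proof.* Use induction on $|\mathcal A|$. Expand the product, and group the subsets containing $Q$ by their connected component $\Gamma\ni Q$. With $\Gamma^+$ denoting $\Gamma$ together with its neighbours,
$$Z(\mathcal A)-Z(\mathcal A\setminus\{Q\})=\sum_\Gamma\mathbb E\Big[\prod_{Q'\in\Gamma}\zeta_{Q'}\Big]Z(\mathcal A\setminus\Gamma^+).$$
By induction, $|Z(\mathcal A\setminus\Gamma^+)|\le2^{(D+1)|\Gamma|}|Z(\mathcal A\setminus\{Q\})|$. At most $D^{2j}$ connected sets of size $j$ contain $Q$. The relative difference is therefore at most $\sum_{j\ge1}3^{-j}=1/2$. $\square$

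**Step 1: the hypotheses.** With a small constant $c$, set
$$h^{-1}=\lceil(n\ell^2)^{1/(\gamma s+d)}\rceil,\qquad\Delta=ch^s,\qquad w=\Delta/\ell^5,\qquad a=w^\alpha/\ell^2 .$$
There are at most $n$ cells. The expected cell count $n_h=nh^d$ grows polynomially, and
$$n_h\Delta^2+n_ha^2\Delta+a\lesssim\ell^{-2}.\tag{10}$$

Let $m_\theta=\sum_\nu\theta_\nu B_\nu$. Under the prior, the $\theta_\nu$ are independent, and each is the average of $P=\lceil\ell^3\rceil$ independent uniform variables on $[-\Delta,\Delta]$. Then $\|m_\theta\|\le\Delta$ and (A2) holds surely.

With $\varphi$ the standard normal density and $V(y)=ae^{-y^2/\Delta^2}$, let
$$f_\pm(y)=c_\pm\,\varphi(y)\big(1\pm V(y)\cos(y/w)\big),$$
where $c_\pm$ normalizes. Writing the cosine as two exponentials and shifting the contours by $\pm\mathrm i\Delta$ shows that $c_\pm=1+O(e^{-\ell^5})$.

Both densities are symmetric. The $j$-th derivative of the perturbation is $O(aw^{-j})$, so its $\alpha$-Hölder norm is $O(\ell^{-2})$ and (A3) holds. Since $F_\pm(0)=1/2$, integration over $[0,\pi w/2]$ gives
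$$\|F_+-F_-\|\gtrsim aw\gtrsim\ell^{-C}n^{-\beta s/(\gamma s+d)} .$$
It remains to prove that the mixture laws $\mathbb P_\pm$ of the data are at total variation distance $o(1)$.

For fixed data, write $m_i=m_\theta(X_i)$ and define, for complex $\lambda$,
$$T_i=V(Y_i-\lambda m_i)\cos\frac{Y_i-m_i}w,\qquad H_i^\pm=e^{\lambda m_iY_i-\lambda^2m_i^2/2}(1\pm\lambda T_i),$$
$$Z_\pm(\lambda)=\mathbb E_\theta\prod_{i=1}^nH_i^\pm .$$
The functions $Z_\pm$ are entire with $Z_\pm(0)=1$. The density of $\mathbb P_\pm$ is $c_\pm^nZ_\pm(1)\prod_i\varphi(Y_i)$.

**Step 2: a zero-free disc.** Under $\mathbb P_+$, with probability tending to one, every cell has at most $2n_h$ points and $\max_i|Y_i|\le\ell$. Condition on such a design and on the true regression function. Fix $|\lambda|\le2$ and $\theta$ with entries in $[-\Delta,\Delta]$. Since $|T_i|\lesssim ae^{-Y_i^2/(2\Delta^2)}$,
$$|T_i|\lesssim a,\qquad\mathbb E|T_i|^2\lesssim a^2\Delta,\qquad|\mathbb ET_i|\lesssim a^2\Delta+e^{-\ell^5}.$$
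In the last bound, the perturbation in $f_+$ contributes $O(a^2\Delta)$, and its Gaussian part is handled by the contour shift above.

The sum of $m_iY_i$ over a cell is sub-Gaussian, with mean and variance proxy $O(n_h\Delta^2)$. By (10) and Bernstein's inequality, each of the cell sums
$$\Big|\sum m_iY_i\Big|,\qquad\sum m_i^2,\qquad\Big|\sum T_i\Big|,\qquad\sum|T_i|^2$$
exceeds any given positive constant with probability at most $e^{-c'\ell^2}$, for some $c'>0$.

These sums depend on $2^d+2$ real parameters. On $\{\max_i|Y_i|\le\ell\}$, their Lipschitz constants are polynomial in $n$. A union bound over the cells and a net shows that they tend to zero in probability, uniformly in the cell, $\theta$ and $\lambda$. The same then holds for $\zeta_Q^\pm=\prod_{X_i\in Q}H_i^\pm-1$.

Now fix the data and regard $\zeta_Q^\pm$ as a function of the random $\theta$. Join two cells if they share a corner. On an event $\mathcal G$ with $\mathbb P_+(\mathcal G)\to1$, one has $\max_i|Y_i|\le\ell$, and Lemma 2 applies with $D=3^d$ for all $|\lambda|\le2$. Adding the cells one at a time and summing the principal logarithms of the ratios gives analytic functions $\Lambda_\pm$ with
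$$Z_\pm=e^{\Lambda_\pm},\qquad\Lambda_\pm(0)=0,\qquad|\Lambda_\pm(\lambda)|\le n\quad\text{for }|\lambda|\le2 .\tag{11}$$

**Step 3: low-order coefficients hardly see the sign.** Fix data in $\mathcal G$ and let $J_0=\lceil3\ell\rceil$. On the disc $|z|\le\Delta$, the functions $e^{zY_i-z^2/2}$ and $e^{zY_i-z^2/2}V(Y_i-z)$ are bounded by $2$. Their $j$-th Taylor coefficients are thus at most $2\Delta^{-j}$ in modulus. Also, $m_i/\Delta$ is a convex combination of the $\theta_\nu/\Delta$.

It follows that $[\lambda^j]\prod_iH_i^\pm$ is a linear combination, with total absolute weight at most $(4n)^j$, of terms
$$\mathcal M(\theta/\Delta)\exp\Big(\mathrm i\sum_\nu\xi_\nu\theta_\nu\Big),\qquad\xi_\nu=\frac1w\sum_{i\in S}\sigma_iB_\nu(X_i).$$
Here $\mathcal M$ is a monomial of degree at most $j$, and $\sigma_i\in\{-1,1\}$. The set $S$ records the factors in which the cosine was chosen, so $|S|\le j$.

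Terms with even $|S|$ are the same under both hypotheses. If $|S|$ is odd, the partition of unity gives $|\sum_\nu\xi_\nu|=|\sum_{i\in S}\sigma_i|/w\ge1/w$. For $j\le J_0$, at most $2^dJ_0$ entries of $\xi$ are nonzero. Hence $|\xi_\nu|\ge(2^dJ_0w)^{-1}$ for some $\nu$.

At this frequency, each of the $P$ summands of $\theta_\nu$ has a characteristic function of modulus at most $P/(\Delta|\xi_\nu|)=O(1/\ell)\le1/e$. The power $(\theta_\nu/\Delta)^r$ is an average of products that are bounded by one and involve at most $r$ summands. By independence, the prior expectation of the term is at most $e^{J_0-P}$ in modulus. Consequently,
$$\big|[\lambda^j](Z_+-Z_-)\big|\le2(4n)^{J_0}e^{J_0-P}=e^{-\ell^3+O(\ell^2)},\qquad j\le J_0 .\tag{12}$$

**Step 4: continuation to $\lambda=1$.** By (11) and the Schwarz lemma, $|\Lambda_\pm|\le1/4$ and $|Z_\pm-1|\le1/2$ for $|\lambda|\le1/(2n)$. On that disc,
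$$\Lambda_+-\Lambda_-=(Z_+-Z_-)\int_0^1\frac{dt}{Z_-+t(Z_+-Z_-)} .$$
The integral is analytic and bounded by $2$, so its $j$-th coefficient is at most $2(2n)^j$ in modulus. By (12), the coefficients of $\Lambda_+-\Lambda_-$ up to order $J_0$ are at most $e^{-\ell^3+O(\ell^2)}$. By (11) and Cauchy's estimate, the remaining coefficients have absolute sum at most $2n2^{-J_0}\le2/n$.

Thus $Z_-(1)/Z_+(1)=1+O(1/n)$ uniformly on $\mathcal G$. Since $(c_-/c_+)^n\to1$ and $\mathbb P_+(\mathcal G)\to1$, the total variation distance tends to zero. $\square$

### S5. Proof of Corollary 2

Use $\widehat f=\sum_{j=0}^{J-1}\widehat a_j(K_\eta*\widehat G)^{(j+1)}$ with $\eta=n^{-1/(2\alpha+1)}$. The expansion of S1, applied to $f$, gives $\|\sum_{j<J}a_jG^{(j+1)}-f\|\lesssim\delta^\alpha$. Since $G'\le L$, the term $K_\eta^{(j+1)}*(\widehat G-G)$ has root mean square $O(\eta^{-j}(n\eta)^{-1/2})=O(\eta^{\alpha-j})$ at each point. The decomposition of S1 then bounds the conditional risk by $C(\eta^\alpha+\delta^\alpha+\tau)$, and Proposition 1 gives the upper bound.

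The lower bound $n^{-\alpha/(2\alpha+1)}$ is the classical two-point bound [20] with $m=0$, using a symmetric perturbation of $\varphi$ at zero so that the mean is preserved. The two constructions of S4 separate the densities at zero by $\gtrsim v^2$ and $\gtrsim a$, respectively, which gives the other two terms. $\square$
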